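# Sharp Approximation of Measure-to-Measure Operators with Finitely Many Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer turns one distribution into another by moving tokens with a map that depends continuously on the whole input. Such pushforward models are known to be universal on certain families of atomless measures. An actual input, however, has finitely many tokens and is purely atomic. We determine the approximation power of these models on such inputs. It is governed by the topological dimension $k$ of the input family. For $n$ distinct tokens in dimension at least two and outputs in $[-1,1]$, the minimax $p$-Wasserstein error is exactly $((k+1)/n)^{1/p}$ for all $k$ up to $n-o(n)$. For outputs in the unit ball of $\mathbb R^{d'}$, it has order $n^{-1/d'}+\min\{1,(k+1)/n\}^{1/p}$. The upper bound holds on every $k$-dimensional compact family of measures whose atoms have mass at most $1/n$. The lower bound comes from an obstruction of Borsuk–Ulam type, which persists however light the atoms are. For every continuous operator that splits mass, including Bayesian updating and the heat flow, the worst-case error vanishes with the atom mass if and only if dimension times atom mass tends to zero. Transformers attain these bounds.

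## 1 Introduction

Filtering, diffusion and conditional generation all call for maps between probability measures. A transformer represents such a map as a *pushforward model* $\mu\mapsto G(\mu,\cdot)_\#\mu$, with $G$ continuous in both arguments.

Furuya, Nelsen and Cole (2026) proved that these models approximate every continuous operator on a compact family satisfying their uniform level set condition. They also showed that atoms can prevent approximation, because a map cannot divide an atom. Their condition excludes every finite collection of tokens, while their counterexamples have only one or two tokens. The regime in which transformers are used lies between the two results.

> **How accurately can continuous pushforward models approximate an arbitrary continuous operator when each input consists of many light atoms?**

For a single input with $n$ tokens, this is a quantization problem, and the error tends to zero as $n$ grows. One might expect the same to hold uniformly over all inputs with $n$ distinct tokens. This is false even for constant operators. If $n$ is prime, every continuous scalar model sends all $n$ tokens of some planar input to the same point.

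We show that the loss is proportional to the dimension of the input family: *each degree of freedom costs one token*. On a $k$-dimensional family, the tokens can always be ranked continuously with at most $k$ ties. On a suitable family, $k$ ties are unavoidable and their ranks can be prescribed. These two facts give exact minimax errors.

**Related work.** Furuya, de Hoop and Peyré (2025) proved that transformers approximate all continuous in-context maps. Lavenant and Savaré (2026) deduced approximation of Lipschitz operators that never split atoms. They also showed that a continuous non-splitting operator need not have a continuous transport representative.

For operators that split atoms, the closest work is Furuya et al. (2026), from which we take the idea of passing through a scalarization and the discretization of the output. Cole, Nelsen and Furuya (2026) extend that theorem to sufficiently large samples from dominated, uniformly sub-Gaussian, atomless families. Vladarean, Fatemi and Sra (2026) prove high-probability universality of a different architecture for one-dimensional and elliptical laws. These two results concern random samples. Our bounds are uniform over the inputs, explicit in the number of tokens, and matched by lower bounds.

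A single input corresponds to equal-weight quantization (Chevallier, 2018; Seeger, 2025). That point sets cannot be ordered continuously is known in machine learning (Zhang et al., 2020; Dym et al., 2024). A single tie costs only one token, so this fact does not rule out approximation. Our lower bounds use the index of configuration spaces (Cohen, 1976; Blagojević, Lück and Ziegler, 2015), from which the total collapse mentioned above follows directly. They also adapt a covering argument that Karasev and Volovikov (2011, Theorem 5.1) used for coincidence theorems of Cohen and Lusk (1976). Our ranking with few ties is an analogue, for families of measures, of Hurewicz's (1933) theorem on the fibers of generic maps. Ordering along a Hilbert curve is familiar from resampling (Gerber and Chopin, 2015).

**Contributions.**

- **(C1) An error bound for arbitrary atomic families.** We bound the error using only the dimension of the family and its largest atom (Theorem 3.3).
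- **(C2) The minimax error for $n$ tokens.** We find it exactly for scalar outputs and $k\le n-o(n)$, and up to constants in general (Theorem 3.4). For prime $n$ we find the exact error for every scalar target law (Theorem 3.6).
- **(C3) One threshold for all splitting operators.** The same threshold governs every operator that splits an atom (Theorem 3.8). All of these statements hold for transformers (Corollary 4.1).

**Notation.** Fix $p\in[1,\infty)$ and $d,d'\ge1$. Put $\beta=\min\{1,p/d'\}$ and $\Omega=[0,1]^d$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^{d'}$. The space $\mathcal P_p$ of probability measures with finite $p$-th moment carries the Wasserstein metric $\mathsf W_p$. We write $\dim$ for covering dimension. A family with $k$ Lipschitz parameters has dimension at most $k$.

The quantile function of $\nu\in\mathcal P(\mathbb R)$ is $Q_\nu$, so that $\mathsf W_p(\nu,\nu')=\|Q_\nu-Q_{\nu'}\|_{L^p(0,1)}$. For $Q\in L^p((0,1);\mathbb R^{d'})$ and an interval $I$, put
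$$V(Q,I)=\min_{c\in\mathbb R^{d'}}\int_I|Q(u)-c|^p\,du .$$

## 2 The approximation problem for atomic inputs

### 2.1 The minimax error

For compact $K\subset\mathcal P_p(\mathbb R^d)$ and $F\in\mathcal C(K,\mathcal P_p(\mathbb R^{d'}))$, define
$$E(K,F)=\inf_{G\in\mathcal C(K\times\mathbb R^d,\mathbb R^{d'})}\ \sup_{\mu\in K}\mathsf W_p\bigl(G(\mu,\cdot)_\#\mu,F(\mu)\bigr).$$
Let $\mathcal T_n$ be the set of measures $\frac1n\sum_{i=1}^n\delta_{x_i}$ with distinct tokens $x_i\in\Omega$. The *minimax error* is
$$E_{n,k}=\sup\{E(K,F):\ K\subset\mathcal T_n\text{ compact},\ \dim K\le k,\ F\in\mathcal C(K,\mathcal P(\mathbb B))\}.$$
The model $G\equiv0$ shows that $E_{n,k}\le1$.

We also study individual operators of the following kind.

**Definition 2.1.** An operator $F$ on $\mathcal P(\Omega)$ is *splitting* if, for some finitely supported $\mu_0$, the measure $F(\mu_0)$ is not the image of $\mu_0$ under any map.

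**Example 2.2 (Inference and diffusion).** The Bayesian update $F(\mu)\propto e^{-\Phi}\mu$ is splitting whenever $\Phi\in\mathcal C(\Omega)$ is not constant. To see this, take $\mu_0=\frac12(\delta_x+\delta_{x'})$ with $\Phi(x)\ne\Phi(x')$. The heat flow at a positive time is splitting because it spreads out a Dirac mass.

### 2.2 Obstructions caused by continuity

Approximation can fail even when each input can be transported exactly onto its target.

**Example 2.3 (A rotating pair).** Let $\mu_v=\frac12(\delta_v+\delta_{-v})$ for unit vectors $v\in\mathbb R^2$, and let $F\equiv\frac12(\delta_{-1}+\delta_1)$. For any continuous $G$, the function $G(\mu_v,v)-G(\mu_v,-v)$ is odd in $v$, so it has a zero. There the output is a Dirac mass, and the error is at least $1$.

With more tokens, many ties can be forced at once. For $n\ge2$, let $q(n)$ be the largest prime not exceeding $n$.

**Proposition 2.4 (Prescribed ties).** *Let $d\ge2$, $n\ge2$, $q=q(n)$ and $0\le k<q$. There is a compact $K_{n,k}\subset\mathcal T_n$ of dimension at most $k$, with tokens at least $1/(2n)$ apart, that has the following property. Let $G\in\mathcal C(K_{n,k}\times\mathbb R^d,\mathbb R)$, and let $S$ be a set of at most $k$ integers strictly between $n-q$ and $q$. Then, for some $\mu\in K_{n,k}$, the sorted values $y_{(1)}\le\dots\le y_{(n)}$ of $G(\mu,\cdot)$ on the tokens satisfy*
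$$y_{(s)}=y_{(s+1)}\quad\text{for all }s\in S.$$

See Appendix B.1 for the proof.

## 3 Sharp approximation by continuous pushforward models

### 3.1 Scalarizations with few ties

The uniform level set condition asks for a continuous $\varphi$ such that every $\varphi(\mu,\cdot)_\#\mu$ is atomless. With atomic inputs, one can only ask that $\varphi$ merge little mass. For $a>0$ and $\nu\in\mathcal P(\mathbb R)$, define the *excess*
$$\operatorname{exc}_a(\nu)=\sum_{t\in\mathbb R}\bigl(\nu(\{t\})-a\bigr)_+ .$$

**Proposition 3.1.** *Let $K\subset\mathcal P_p(\mathbb R^d)$ be compact with $\dim K\le k$. Suppose that all atoms of all $\mu\in K$ have mass at most $a>0$. For every $\varepsilon>0$ there is $\varphi\in\mathcal C(K\times\mathbb R^d,\mathbb R)$ such that*
$$\operatorname{exc}_a\bigl(\varphi(\mu,\cdot)_\#\mu\bigr)<ka+\varepsilon\quad\text{for all }\mu\in K.$$

For $K\subset\mathcal T_n$ and $a=\varepsilon=1/n$, this says that $\varphi(\mu,\cdot)$ takes at least $n-k$ values on the tokens.

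The next result converts any scalarization into a model. To each atom $t$ of $\nu\in\mathcal P(\mathbb R)$ we attach its *block*, the open interval from $\nu((-\infty,t))$ to $\nu((-\infty,t])$. Let $\mathcal I(\nu)$ be the family of blocks.

**Proposition 3.2.** *Let $K$ be compact, $\varphi\in\mathcal C(K\times\mathbb R^d,\mathbb R)$ and $\nu_\mu=\varphi(\mu,\cdot)_\#\mu$. Suppose that $F(\mu)=(Q^\mu)_\#\mathrm{Unif}[0,1]$, where $\mu\mapsto Q^\mu$ is continuous into $L^p((0,1);\mathbb R^{d'})$. Then*
$$E(K,F)^p\le\sup_{\mu\in K}\sum_{I\in\mathcal I(\nu_\mu)}V(Q^\mu,I).$$

The proofs are in Appendices B.2 and B.3.

### 3.2 Main results

**Theorem 3.3 (Upper bound).** *Let $K\subset\mathcal P_p(\mathbb R^d)$ be compact with $\dim K\le k$, and let all atoms of all $\mu\in K$ have mass at most $a>0$. Then every $F\in\mathcal C(K,\mathcal P(\mathbb B))$ satisfies*
$$E(K,F)^p\le ka+H^pa^\beta .\tag{3.1}$$
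*Here $H$ depends only on $d'$, and $H=1$ if $d'=1$. For general $F\in\mathcal C(K,\mathcal P_p(\mathbb R^{d'}))$ and every $R>0$,*
$$E(K,F)\le R\,(ka+H^pa^\beta)^{1/p}+\sup_{\mu\in K}\Bigl(\int_{|y|>R}|y|^p\,F(\mu)(dy)\Bigr)^{1/p}.\tag{3.2}$$

The measures in $K$ may have diffuse parts, and their atoms may appear, merge or change weight. The last term in (3.2) vanishes as $R\to\infty$ because $F(K)$ is compact. Letting $a\downarrow0$ therefore gives universality on every finite-dimensional compact family of atomless measures.

Our main theorem shows that (3.1) is optimal, including the coefficient of $k$. Put $n_*=2q(n)-n$. Bertrand's postulate gives $n_*\ge1$, and the prime number theorem gives $n_*/n\to1$. If $n$ is prime, then $n_*=n$.

**Theorem 3.4 (Minimax error).** *Let $d\ge2$, $n\ge2$ and $k\ge0$.*

1. *If $d'=1$ and $k<n_*$, then*
$$E_{n,k}=\Bigl(\frac{k+1}{n}\Bigr)^{1/p}.$$
2. *For all $d'$, $n$ and $k$, with constants depending only on $p$ and $d'$,*
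$$E_{n,k}\asymp n^{-1/d'}+\min\Bigl\{1,\frac{k+1}n\Bigr\}^{1/p}.$$
3. *For every $d'$, if $n\to\infty$ and $k/n\to\theta\in[0,\infty]$, then $E_{n,k}\to\min\{1,\theta\}^{1/p}$.*

*Sketch of proof.* The full proofs of both theorems are in Appendices B.4 and B.5. Rank the tokens by Proposition 3.1, order the target mass along a space-filling curve, and match the two orders. The excess costs at most $ka$, and the remaining mass costs at most $H^pa^\beta$. Once the matching is fixed, the cost is convex in the model, so local choices can be glued. For the lower bound, take a two-point target. Proposition 2.4 forces $k+1$ tokens to tie at the rank where its quantile function jumps. ∎

**Remark 3.5 (The hypotheses).** If $d=1$, the scalarization $\varphi(\mu,x)=x$ has no excess, and the term $ka$ can be dropped. The same holds if the tokens carry distinct positional labels.

Some arithmetic restriction in part 1 is needed. If $n$ is not a prime power, there is a continuous permutation-equivariant map from configurations of $n$ distinct planar points to nonconstant vectors in $\mathbb R^n$ (Blagojević and Ziegler, 2014). Use it as the scalarization in Appendix B.4. All blocks then have length at most $1-1/n$, so $E_{n,n-1}^p\le1-1/n$ when $d=2$ and $d'=1$.

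For scalar outputs, we can compute the error for each target law. For $\nu\in\mathcal P_p(\mathbb R)$ and $0\le k<n$, let
$$\Lambda_{n,k}(\nu)=\max_{\mathcal J}\sum_{I\in\mathcal J}V(Q_\nu,I),$$
where $\mathcal J$ ranges over the partitions of $(0,1)$ into $n-k$ intervals of positive length with endpoints in $\frac1n\mathbb Z$.

**Theorem 3.6 (Exact error for each target).** *Let $d\ge2$, $d'=1$ and $0\le k<n$. For every compact $K\subset\mathcal T_n$ with $\dim K\le k$ and every $F\in\mathcal C(K,\mathcal P_p(\mathbb R))$,*
$$E(K,F)^p\le\sup_{\mu\in K}\Lambda_{n,k}(F(\mu)).$$
*If $n$ is prime, equality holds for $K=K_{n,k}$ and every constant $F$.*

Thus one family is extremal for all targets and all $p$. See Appendix B.6 for the proof.

**Example 3.7 (A uniform target).** Let $n$ be prime, $p=1$ and $F\equiv\mathrm{Unif}[0,1]$. Then $V(Q_\nu,I)=|I|^2/4$, and the maximum is attained with one interval of length $(k+1)/n$. Hence
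$$E(K_{n,k},F)=\frac1{4n}+\frac{k(k+1)}{4n^2}.$$
At $k=n-1$ this equals $1/4$, the error of sending every token to $1/2$.

Finally, the threshold in Theorem 3.4 is shared by all splitting operators. For $F\in\mathcal C(\mathcal P(\Omega),\mathcal P_p(\mathbb R^{d'}))$, let $E(F;a,k)$ be the supremum of $E(K,F|_K)$ over compact $K\subset\mathcal P(\Omega)$ of dimension at most $k$ whose atoms have mass at most $a$.

**Theorem 3.8 (Threshold for each operator).** *Let $d\ge2$, and let $F$ be continuous and splitting. For any positive $a_m\to0$ and any integers $k_m\ge0$,*
$$E(F;a_m,k_m)\to0\quad\Longleftrightarrow\quad a_mk_m\to0 .$$

See Appendix B.7 for the proof. If $\mu_0$ in Definition 2.1 has equal weights, so do the inputs constructed there. In particular, for $d\ge2$ and a nonconstant likelihood, no sequence of continuous permutation-equivariant particle updates approximates the Bayesian update uniformly over ensembles of $n$ distinct particles as $n\to\infty$.

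## 4 Applications to transformer architectures

### 4.1 Measure-theoretic transformers

A transformer in-context map $\mathsf T$ is a finite composition of unmasked softmax attention layers and token-wise perceptrons, as in Furuya et al. (2026, Definition 4.3). It is continuous on $\mathcal P(\Omega)\times\Omega$.

**Corollary 4.1.** *For every compact $K\subset\mathcal P(\Omega)$ and every $F\in\mathcal C(K,\mathcal P_p(\mathbb R^{d'}))$,*
$$\inf_{\mathsf T}\sup_{\mu\in K}\mathsf W_p\bigl(\mathsf T(\mu,\cdot)_\#\mu,F(\mu)\bigr)=E(K,F).$$

Theorems 3.4, 3.6 and 3.8 therefore hold verbatim for transformers. Their lower bounds apply at every depth and width.

### 4.2 Varying source measures and cross-attention

In cross-attention, the measure being moved may differ from the context $\mu$. The upper bound extends to this setting.

**Corollary 4.2.** *Let $K$ be compact with $\dim K\le k$. Let $\eta:K\to\mathcal P(\mathbb R^m)$ be weakly continuous, with all atoms of all $\eta(\mu)$ of mass at most $a>0$. For $F\in\mathcal C(K,\mathcal P(\mathbb B))$,*
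$$\inf_{G\in\mathcal C(K\times\mathbb R^m,\mathbb R^{d'})}\sup_{\mu\in K}\mathsf W_p^p\bigl(G(\mu,\cdot)_\#\eta(\mu),F(\mu)\bigr)\le ka+H^pa^\beta .$$

For example, make $M$ tagged copies of each token, so that $\eta(\mu)=\mu\otimes\mathrm{Unif}\{1,\dots,M\}$. Every compact $K\subset\mathcal T_n$ has dimension at most $nd$, so the bound becomes $d/M+H^p(nM)^{-\beta}$. The number of copies needed to make the topological term small is independent of $n$ and $d'$. Both corollaries are proved in Appendix C.

## 5 Conclusion

On atomic inputs, the error of a pushforward model has two sources: quantization and continuity. In the worst case, continuity costs one token for each dimension of the input family. Light atoms therefore guarantee approximation of a splitting operator precisely when the dimension is small compared with the inverse atom mass.

Our results are sharp in the worst case over families, and a particular family may be easier. They do not bound the size of the transformer. The exact value of $E_{n,k}$ for scalar outputs, composite $n$ and $k\ge n_*$ also remains open.

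## A Auxiliary results

### A.1 Facts about dimension

We use three facts about separable metric spaces (Hurewicz and Wallman, 1941, Chapters III and VII). Dimension $-1$ means that the set is empty.

- **(D1)** If $A\subset K$ and $\dim A\le m$, each point of $A$ has arbitrarily small open neighborhoods $W$ in $K$ with $\dim(A\cap\partial W)\le m-1$.
- **(D2)** A subset of a finite union of closed sets of dimension at most $m$ has dimension at most $m$.
- **(D3)** Covering dimension is at most Hausdorff dimension. In particular, a Lipschitz image of a $k$-dimensional polyhedron has dimension at most $k$.

### A.2 A covering lemma for planar configurations

Let $q$ be prime. Let $\mathrm{Conf}_q$ be the space of tuples $(x_i)_{i\in\mathbb Z_q}$ of distinct points of $\mathbb R^2$. The group $\mathbb Z_q$ acts freely on it by shifting indices.

Every free $\mathbb Z_q$-space $Y$ considered below has a classifying homomorphism
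$$\kappa^j_Y:H^j(\mathbb Z_q;\mathbb F_q)\cong\mathbb F_q\to H^j(Y/\mathbb Z_q;\mathbb F_q),$$
which is natural under equivariant maps. We use the following theorem (Blagojević, Lück and Ziegler, 2015, Theorem 6.1; see also Cohen, 1976):
$$\kappa^j_{\mathrm{Conf}_q}\ne0\quad\text{for }0\le j\le q-1.\tag{A.1}$$

Define
$$X=\{x\in([0,1]^2)^q:\ |x_i-x_j|_\infty\ge1/q\text{ for all }i\ne j\}.$$
Subdivide the cube $([0,1]^2)^q$ by the hyperplanes on which a coordinate of some $x_i-x_j$ equals $1/q$. Then $X$ is a subcomplex. The group permutes its cells freely, since an invariant cell would have a fixed barycenter. Let $X_k$ be the $k$-skeleton of $X$.

Let $\mathcal S$ be the set of nonempty proper subsets of $\mathbb Z_q$. Since $q$ is prime, $\mathbb Z_q$ acts freely on $\mathcal S$. Call an invariant open subset of $X_k$ *separating* if it has a locally constant equivariant map to $\mathcal S$.

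**Lemma A.1.** *For $0\le k<q$, the space $X_k$ cannot be covered by $k$ or fewer separating sets.*

*Proof.* We first construct an equivariant map $\mathrm{Conf}_q\to X$. Dilate a configuration so that its least $\ell^\infty$ distance is $1$. Then, on each of the two axes, replace the coordinates $(s_i)$ by
$$s_i'=\frac1q\,\mathrm{Leb}\Bigl((-\infty,s_i]\cap\bigcup_j[s_j,s_j+1]\Bigr)\in[0,1].$$
This is continuous and equivariant. If $s_i-s_j\ge1$, then $s_i'-s_j'\ge1/q$, so the image lies in $X$.

By (A.1) and naturality, $\kappa_X^k\neq0$. Restriction to the $k$-skeleton is injective in degree $k$, so $\kappa^k_{X_k}\ne0$. In particular $X_k$ is nonempty, which settles the case $k=0$.

Suppose that $k\ge1$ separating sets, possibly empty, cover $X_k$. An invariant partition of unity combines their maps into an equivariant map from $X_k$ to the $k$-fold join $\mathcal S*\dots*\mathcal S$. This join is a free complex of dimension $k-1$. Naturality gives $\kappa^k_{X_k}=0$, a contradiction. ∎

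### A.3 General position for one measure

Write $\mathcal C_b$ for the bounded continuous real functions on $\mathbb R^d$, with the supremum norm.

**Lemma A.2.** *Let all atoms of $\mu\in\mathcal P(\mathbb R^d)$ have mass at most $a>0$. Let $\mathcal L$ be a finite family of linear subspaces of $\mathcal C_b$, each of dimension at most $k$. There is $g\in\mathcal C_b$ such that $\operatorname{exc}_a(f_\#\mu)\le ka$ for all $L\in\mathcal L$ and all $f\in g+L$.*

*Proof.* Choose functions $\psi_l$ of norm at most $1$ with dense span in $\mathcal C_0(\mathbb R^d)$. Put $g=\sum_l2^{-l}\xi_l\psi_l$, with independent standard Gaussian $\xi_l$. The series converges uniformly almost surely.

Consider a tuple $\mathbf x=((x_i,x_i'))_{i=0}^k$ of pairs of points, and put $D_{\mathbf x}f=(f(x_i)-f(x_i'))_{i=0}^k$. Call $\mathbf x$ *independent* if the measures $\delta_{x_i}-\delta_{x_i'}$ are linearly independent. In that case $D_{\mathbf x}g$ is a nondegenerate Gaussian vector in $\mathbb R^{k+1}$, because no nonzero signed measure annihilates every $\psi_l$. So it almost surely avoids the proper subspaces $D_{\mathbf x}L$.

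The condition $D_{\mathbf x}g\in D_{\mathbf x}L$ is a rank condition, hence jointly measurable. By Fubini's theorem we can fix $g$ with the following property: for every $L\in\mathcal L$ and every $f\in g+L$, the independent tuples with $D_{\mathbf x}f=0$ form a $\mu^{\otimes(2k+2)}$-null set.

Take such an $f$. The diffuse part of $\mu$ charges no level set of $f$. Otherwise, the tuples of $2k+2$ distinct points in that level set would have positive measure.

Let $m_t$ be the number of atoms of $\mu$ in $\{f=t\}$. Then $\sum_t(m_t-1)_+\le k$. Otherwise, pairing one atom in each level set with the other atoms there would give $k+1$ independent pairs with $D_{\mathbf x}f=0$, and this tuple has positive mass. Therefore
$$\operatorname{exc}_a(f_\#\mu)\le\sum_t(m_ta-a)_+\le ka.\qquad∎$$

**Lemma A.3.** *For $a>0$, the functional $\operatorname{exc}_a$ is upper semicontinuous under weak convergence.*

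*Proof.* Let $\nu_m\to\nu$, and pass to a subsequence realizing $\limsup_m\operatorname{exc}_a(\nu_m)$. Each $\nu_m$ has at most $1/a$ atoms heavier than $a$, and by tightness they lie in a fixed bounded set. Along a further subsequence their number is constant, their positions converge to points $t_i$, and their masses converge to numbers $b_i\ge a$. Then $\nu\ge\sum_ib_i\delta_{t_i}$. Hence, even if some $t_i$ coincide,
$$\operatorname{exc}_a(\nu)\ge\sum_i(b_i-a)=\lim_m\operatorname{exc}_a(\nu_m).\qquad∎$$

## B Proofs of results in Sections 2 and 3

### B.1 Proof of Proposition 2.4

Regard $[0,1]^2$ as a face of $\Omega$. For $x\in X_k$, put
$$\mu_x=\frac1n\Bigl(\sum_{i\in\mathbb Z_q}\delta_{x_i/2}+\sum_{j=1}^{n-q}\delta_{(1,j/n)}\Bigr),\qquad K_{n,k}=\{\mu_x:x\in X_k\}.$$
The tokens are at least $1/(2n)$ apart. The map $x\mapsto\mu_x$ is Lipschitz and $\mathbb Z_q$-invariant. So $K_{n,k}$ is compact, and $\dim K_{n,k}\le k$ by (D3).

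For $s\in S$, let $U_s$ be the invariant open set of $x$ with $y_{(s)}<y_{(s+1)}$. On $U_s$, the set of the $s$ tokens with lowest output is well defined and locally constant. Let $A(x)\subset\mathbb Z_q$ index the tokens $x_i/2$ that belong to it. This set is nonempty because $s>n-q$, and proper because $s<q$. It depends equivariantly on $x$, so $U_s$ is separating. By Lemma A.1, some $x$ lies in no $U_s$. ∎

### B.2 Proof of Proposition 3.1

Call $g\in\mathcal C_b$ *good for $\mu$* if $\operatorname{exc}_a(g_\#\mu)<ka+\varepsilon$. The map $(\mu,g)\mapsto g_\#\mu$ is weakly continuous, so Lemma A.3 shows that goodness is an open condition on $(\mu,g)$. Consequently, a compact set of functions that are all good for $\mu$ remains so on a neighborhood of $\mu$.

**Step 1 (The inductive statement).** Put $K_0=K$. For $j=0,\dots,k$ we construct a finite family $\mathcal U_j$ of pairwise disjoint open subsets of $K$, with a function $g_U\in\mathcal C_b$ attached to each member. Put $K_{j+1}=K_j\setminus\bigcup\mathcal U_j$, a compact set.

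A *$j$-selection at $\mu$* is a set of functions obtained by choosing, for each $i\le j$, at most one $g_U$ with $U\in\mathcal U_i$ and $\mu\in\overline U$. We require:

- $(\mathrm a_j)$ $\dim K_{j+1}\le k-j-1$.
- $(\mathrm b_j)$ For every $\mu\in K$, every convex combination of a $j$-selection at $\mu$ is good for $\mu$.

Both hold for $j=-1$, when the only selection is empty.

**Step 2 (Local choices).** Assume $(\mathrm a_{j-1})$ and $(\mathrm b_{j-1})$, and fix $\mu\in K_j$. There are finitely many $(j-1)$-selections at $\mu$. Each spans a space of dimension at most $j\le k$. Apply Lemma A.2 to these spaces to obtain $g_\mu$.

Every convex combination of $g_\mu$ and one such selection is good for $\mu$. If the coefficient of $g_\mu$ is zero, this is $(\mathrm b_{j-1})$. Otherwise the combination is a positive multiple of a function covered by Lemma A.2, and scaling does not change the excess.

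These combinations form a compact set, so they stay good on an open neighborhood $O_\mu$ of $\mu$. Shrink $O_\mu$ so that it misses each previously constructed $\overline U$ that does not contain $\mu$. Then every $(j-1)$-selection at a point of $O_\mu$ is also one at $\mu$.

**Step 3 (Disjoint neighborhoods).** By (D1), choose an open $W_\mu\ni\mu$ with $\overline{W_\mu}\subset O_\mu$ and $\dim(K_j\cap\partial W_\mu)\le k-j-1$. Cover $K_j$ by finitely many sets $W_l=W_{\mu_l}$. Let $\mathcal U_j$ consist of the sets
$$U_l=W_l\setminus\bigcup_{i<l}\overline{W_i},\qquad\text{with }g_{U_l}=g_{\mu_l}.$$
They are open and pairwise disjoint. Since $\overline{U_l}\subset O_{\mu_l}$, Step 2 and $(\mathrm b_{j-1})$ give $(\mathrm b_j)$.

For $\mu\in K_j$, take the first $l$ with $\mu\in\overline{W_l}$. Then $\mu\in U_l$ or $\mu\in\partial W_l$. Hence $K_{j+1}\subset\bigcup_l(K_j\cap\partial W_l)$, and (D2) gives $(\mathrm a_j)$.

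**Step 4 (Gluing).** By $(\mathrm a_k)$, the set $K_{k+1}$ is empty, so $\mathcal U_0,\dots,\mathcal U_k$ together cover $K$. Take a subordinate partition of unity $(\lambda_U)$ and put
$$\varphi(\mu,x)=\sum_U\lambda_U(\mu)\,g_U(x).$$
Each $\mu$ lies in at most one member of each family. Thus $\varphi(\mu,\cdot)$ is a convex combination of a $k$-selection at $\mu$, and it is good for $\mu$ by $(\mathrm b_k)$. ∎

### B.3 Proof of Proposition 3.2

Write $M^p$ for the right-hand side, and fix $\varepsilon>0$. If $\mu_m\to\mu$, then $\varphi(\mu_m,\cdot)\to\varphi(\mu,\cdot)$ locally uniformly. By tightness, $\nu_{\mu_m}\to\nu_\mu$ weakly, so the quantile functions converge almost everywhere. Hence, for bounded continuous $g:\mathbb R\to\mathbb R^{d'}$, the cost
$$c(\mu,g)=\|g\circ Q_{\nu_\mu}-Q^\mu\|_{L^p(0,1)}$$
is continuous in $\mu$. It is also convex in $g$, and it bounds $\mathsf W_p(g_\#\nu_\mu,F(\mu))$ from above.

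Fix $\mu$ and a Borel version of $Q^\mu$ on $[0,1]$. If $t$ is an atom of $\nu_\mu$ with block $I$, let $g_0(t)$ be a minimizer in the definition of $V(Q^\mu,I)$. For other $t$, put $g_0(t)=Q^\mu\bigl(\nu_\mu((-\infty,t])\bigr)$.

For almost every $u$ outside the blocks, $t=Q_{\nu_\mu}(u)$ is not an atom, and then $\nu_\mu((-\infty,t])=u$. Therefore
$$\|g_0\circ Q_{\nu_\mu}-Q^\mu\|_{L^p}^p=\sum_{I\in\mathcal I(\nu_\mu)}V(Q^\mu,I)\le M^p .$$
The sum is also at most $\|Q^\mu\|_{L^p}^p$, so $g_0\in L^p(\nu_\mu)$. By density, some bounded continuous $g_\mu$ satisfies $c(\mu,g_\mu)<M+\varepsilon$. The inequality $c(\cdot,g_\mu)<M+\varepsilon$ then holds on a neighborhood of $\mu$.

Choose finitely many of these neighborhoods covering $K$, with functions $g_i$ and a subordinate partition of unity $(\lambda_i)$. By convexity, the continuous model
$$G(\mu,x)=\sum_i\lambda_i(\mu)\,g_i(\varphi(\mu,x))$$
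has error less than $M+\varepsilon$ at every $\mu\in K$. ∎

### B.4 Proof of Theorem 3.3

Projecting the outputs onto the ball of radius $R$ changes $F$ by at most the last term of (3.2). After rescaling, it suffices to prove (3.1).

**Step 1 (Order the output space).** Choose a continuous surjection $\gamma:[0,1]\to\mathbb B$ that maps each interval of length $\ell$ into a closed ball of radius $H\ell^{1/d'}$. For $d'=1$, take $\gamma(t)=2t-1$ and $H=1$. For $d'\ge2$, take the $1/d'$-Hölder Hilbert curve onto $[-1,1]^{d'}$, followed by the projection onto $\mathbb B$.

**Step 2 (Lift the operator).** Fix $h>0$. Choose finitely many $t_i$ such that the open balls of radius $h$ about $\gamma(t_i)$ cover $\mathbb B$, and a subordinate partition of unity $(\psi_i)$. Put
$$\rho_\mu=\sum_i\Bigl(\int\psi_i\,dF(\mu)\Bigr)\delta_{t_i},\qquad F_h(\mu)=\gamma_\#\rho_\mu,\qquad Q^\mu=\gamma\circ Q_{\rho_\mu}.$$
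Moving the mass $\psi_iF(\mu)$ to $\gamma(t_i)$ shows that $\mathsf W_p(F_h(\mu),F(\mu))\le h$. The measure $\rho_\mu$ is weakly continuous in $\mu$. By bounded convergence, $\mu\mapsto Q^\mu$ is continuous into $L^p$, and $Q^\mu$ has law $F_h(\mu)$.

**Step 3 (Sum over the blocks).** Take $\varphi$ from Proposition 3.1 and fix $\mu$. For $I\in\mathcal I(\nu_\mu)$, let $\ell_I$ be the oscillation of $Q_{\rho_\mu}$ on $I$. This function is monotone with values in $[0,1]$, so $\sum_I\ell_I\le1$.

Comparing with the constant $0$ and with the center of the ball from Step 1 gives
$$V(Q^\mu,I)\le|I|\min\{1,H^p\ell_I^\beta\}\le(|I|-a)_++H^pb_I\ell_I^\beta,\qquad b_I=\min\{|I|,a\}.$$
The first terms sum to $\operatorname{exc}_a(\nu_\mu)<ka+\varepsilon$. Since $\sum_Ib_I\le1$, Hölder's inequality gives
$$\sum_Ib_I\ell_I^\beta\le a^\beta\sum_Ib_I^{1-\beta}\ell_I^\beta\le a^\beta .$$
Proposition 3.2, applied to $F_h$, now yields
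$$E(K,F)\le h+(ka+\varepsilon+H^pa^\beta)^{1/p}.$$
Let $h$ and $\varepsilon$ tend to zero. ∎

### B.5 Proof of Theorem 3.4

Theorem 3.3 with $a=1/n$ gives
$$E_{n,k}^p\le\min\{1,\ k/n+H^pn^{-\beta}\}.\tag{B.1}$$

For the lower bound, let $q=q(n)$ and first assume $k<n_*$. Then $k<q$, and the set $S=\{n-q+1,\dots,n-q+k\}$ is admissible in Proposition 2.4. Let $u$ be the midpoint of
$$I=\Bigl(\frac{n-q}n,\frac{n-q+k+1}n\Bigr)\subset(0,1).$$
Fix a unit vector $e$, and let $F\equiv u\delta_{-e}+(1-u)\delta_e$ on $K_{n,k}$.

Given a model $G$, apply Proposition 2.4 to $e\cdot G$. For some input, the quantile function of the projected output equals a constant $c$ on $I$. The quantile function of the projected target equals $-1$ on one half of $I$ and $1$ on the other. Projection does not increase $\mathsf W_p$, so the $p$-th power of the error is at least
$$|I|\,\frac{|c+1|^p+|c-1|^p}2\ge|I|=\frac{k+1}n .$$
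Since $E_{n,k}$ is nondecreasing in $k$, for all $k$ we obtain
$$E_{n,k}^p\ge\min\{k+1,n_*\}/n.\tag{B.2}$$

Next take a single input, with the uniform law on $\mathbb B$ as target. Any $n$ balls of radius $(2n)^{-1/d'}$ cover at most half of its mass. Hence
$$E_{n,k}^p\ge\tfrac12(2n)^{-p/d'}.\tag{B.3}$$

If $d'=1$, then $H=\beta=1$, so (B.1) and (B.2) give part 1. Part 2 follows from (B.1)–(B.3), using $\inf_nn_*/n>0$ and $n^{-\beta}\le n^{-1}+n^{-p/d'}$. Part 3 follows from (B.1), (B.2) and $n_*/n\to1$. ∎

### B.6 Proof of Theorem 3.6

Apply Proposition 3.1 with $a=\varepsilon=1/n$. Up to endpoints, the blocks of each $\nu_\mu$ partition $(0,1)$ into at least $n-k$ intervals with endpoints in $\frac1n\mathbb Z$. Merging adjacent intervals cannot decrease $\sum_IV(Q,I)$. Proposition 3.2 with $Q^\mu=Q_{F(\mu)}$ gives the upper bound.

Now let $n$ be prime and $F\equiv\nu$. Take a maximizing partition $\mathcal J$. Let $S$ consist of the $k$ integers $s\in\{1,\dots,n-1\}$ for which $s/n$ is not an endpoint in $\mathcal J$. By Proposition 2.4, every model has an input in $K_{n,k}$ whose output quantile function is constant on the interior of each $I\in\mathcal J$. The $p$-th power of its error there is at least $\sum_{I\in\mathcal J}V(Q_\nu,I)=\Lambda_{n,k}(\nu)$. ∎

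### B.7 Proof of Theorem 3.8

Suppose that $a_mk_m\to0$. Since $F(\mathcal P(\Omega))$ is compact, the last term of (3.2) vanishes as $R\to\infty$, uniformly in $K$. Hence $E(F;a_m,k_m)\to0$.

For the converse, suppose that along a subsequence $a_mk_m\ge\theta>0$ and $E(F;a_m,k_m)\to0$. Let $\mu_0=\sum_{j=1}^Jw_j\delta_{z_j}$ be as in Definition 2.1, with distinct $z_j$ and positive $w_j$.

**Step 1 (Reduce to scalar outputs).** If $F(\mu_0)$ has at most $J$ support points, choose a unit vector $e$ such that $y\mapsto e\cdot y$ is injective on them. Otherwise make it injective on $J+1$ support points. In both cases the projection $\nu$ of $F(\mu_0)$ is not an image of $\mu_0$.

Fix a set $T\subset\mathbb R$ of $L\ge1$ points, none of which is an atom of $\nu$. In Steps 2–4 we assign each $j$ to a component of $\mathbb R\setminus T$ so that
$$\nu(C)=\sum_{j\text{ assigned to }C}w_j\quad\text{for every component }C.\tag{B.4}$$

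**Step 2 (Replace each atom by a cluster).** For large $m$, choose a prime $q\in[1/a_m,2/a_m]$. Put
$$k=\min\{k_m,q-1\},\qquad r=\lfloor k/(JL)\rfloor .$$
Then $q\to\infty$ and $k/q\ge\min\{\theta,1\}/2$. So $r/q$ is bounded below by a positive constant for large $m$.

Choose affine embeddings $\iota_j:[0,1]^2\to\Omega$ with disjoint images, the $j$-th lying within distance $1/m$ of $z_j$. For $x\in X_k$, put
$$\mu_x=\sum_{j=1}^J\frac{w_j}q\sum_{i\in\mathbb Z_q}\delta_{\iota_j(x_i)} .$$
By (D3), these measures form a compact family of dimension at most $k_m$. Their atoms have mass at most $a_m$, and they converge to $\mu_0$ uniformly in $x$. By our supposition and the continuity of $F$, there are continuous scalar models $G_m$ with
$$\sup_{x\in X_k}\mathsf W_p\bigl(G_m(\mu_x,\cdot)_\#\mu_x,\nu\bigr)\to0 .\tag{B.5}$$
Write $y_i^j(x)=G_m(\mu_x,\iota_j(x_i))$.

**Step 3 (Apply the covering lemma).** For $j\le J$, $t\in T$ and $0\le s<r$, define $U_{j,t,s}\subset X_k$ as follows. A point $x$ belongs to it if there are $\delta>0$ and a partition $\mathbb Z_q=A\sqcup Z\sqcup B$, with $A$ and $B$ nonempty and $|Z|=s$, such that
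$$y_i^j<t-\delta\ \text{ on }A,\qquad|y_i^j-t|<\delta\ \text{ on }Z,\qquad y_i^j>t+\delta\ \text{ on }B .$$
This set is open and invariant. The partition is unique, because $Z$ must index the $s$ values closest to $t$. So $x\mapsto A$ is locally constant and equivariant, and $U_{j,t,s}$ is separating.

There are $JLr\le k$ such sets. By Lemma A.1, some $x=x^{(m)}$ lies in none of them. For this $x$ and each pair $(j,t)$, one of the following holds:

- (i) at least $r$ of the values $y^j_i$ equal $t$;
- (ii) the values $y_i^j$, $i\in\mathbb Z_q$, are all at most $t$ or all at least $t$.

Indeed, if both fail and exactly $s$ values equal $t$, then $x\in U_{j,t,s}$.

**Step 4 (Pass to the limit).** By (B.5), the outputs at $x^{(m)}$ converge weakly to $\nu$. In case (i), the output has an atom at $t$ of mass at least $w_jr/q$, which is bounded away from zero. Since $\nu(\{t\})=0$, the Portmanteau theorem excludes (i) for large $m$.

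So (ii) holds for all $(j,t)$. The outputs of cluster $j$ therefore lie in the closure of a single component of $\mathbb R\setminus T$, and we assign $j$ to that component. Along a subsequence the assignment is constant. The Portmanteau theorem gives
$$\nu(C)=\nu(\overline C)\ge\sum_{j\text{ assigned to }C}w_j .$$
Both sides sum to $1$ over the components, which proves (B.4).

**Step 5 (Conclude).** Apply (B.4) with $L=1$. At its continuity points, the distribution function of $\nu$ takes only values that are sums of some of the $w_j$. There are finitely many such values, so $\nu$ has finite support.

Now choose $T$ so that each component of $\mathbb R\setminus T$ contains at most one support point of $\nu$. By (B.4), the component assigned to $j$ has positive mass, so it contains exactly one. Sending each $z_j$ to that point maps $\mu_0$ onto $\nu$. This contradicts Step 1. ∎

## C Proofs of results in Section 4

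### C.1 Proof of Corollary 4.1

Precompose the token argument of a transformer with the projection onto $\Omega$. This gives a continuous model on $K\times\mathbb R^d$ with the same outputs, so the infimum is at least $E(K,F)$.

Conversely, let $G$ be a continuous model. By the Tietze theorem, $G|_{K\times\Omega}$ extends continuously to $\mathcal P(\Omega)\times\Omega$. Every continuous map from this space to $\mathbb R^{d'}$ is a uniform limit of transformer in-context maps (Furuya, de Hoop and Peyré, 2025, Theorem 1). The reverse inequality follows, since for $\mu\in K$,
$$\mathsf W_p\bigl(\mathsf T(\mu,\cdot)_\#\mu,G(\mu,\cdot)_\#\mu\bigr)\le\sup_{K\times\Omega}|\mathsf T-G|.\qquad∎$$

### C.2 Proof of Corollary 4.2

Appendices B.2–B.4 use only three properties of the input family. The space $K$ is compact and metric with $\dim K\le k$. The measure being pushed forward depends weakly continuously on the point of $K$. Its atoms have mass at most $a$. All three hold for $\eta(\mu)$. The same proofs therefore apply with $\mathbb R^m$ in place of $\mathbb R^d$, with $g_\#\eta(\mu)$ in place of $g_\#\mu$, and with $\nu_\mu=\varphi(\mu,\cdot)_\#\eta(\mu)$. ∎
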